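# An algorithmic gap for dynamical paths in rugged landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak-noise transition paths at a finite horizon $\hat T$ can be computed by forward–backward sweeps, and the large-$N$ limit of this iteration has been proposed as a route to instantons in rugged landscapes. We study what such a computation can attain, for time-discretized sweeps and any other method that uses $o(N)$ gradient evaluations. Consider escape from the ground state of the pure spherical $p$-spin model, $p\ge3$, to an overlap $0\le q<1$. The least attainable cost tends to $2(E_0-E_\infty)(1-q^p)$ as $\hat T\to\infty$, where $-E_0$ and $-E_\infty$ are the ground-state and threshold energies. For every $0<q<1$, the true cost is smaller by an amount independent of $N$, at all sufficiently long and all sufficiently short horizons. We also construct rugged landscapes with two non-marginal minima in which both costs are computed exactly at every horizon. There they always differ, and their ratio can be made arbitrarily large.

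---

At weak noise, a rare transition follows the path that minimizes the Freidlin–Wentzell action [1]. In mean-field glasses such paths have been studied by conditioning the dynamics to decorrelate within a finite time [2,3]. The resulting dynamical mean-field theory (DMFT) is non-causal and hard to solve.

Louis-Sarrola, Ros and Urbani [4] treat the same problem by optimal control and solve it for quadratic landscapes on the sphere. Their equations can be iterated by alternating forward and backward sweeps, as in [5], and each sweep is causal. For rugged landscapes such as the $p\ge3$ spherical model, they propose to derive a DMFT for this iteration and read the large-deviation path from its fixed point. This requires the iteration to find the optimal path.

Static optimization gives a reason for doubt. In the $p$-spin model, efficient algorithms reach the threshold energy of [6], see [7,8], and algorithms that are Lipschitz in the disorder go no lower [9]. A similar threshold holds for random systems of equations [10]. These results do not decide the dynamical question, because a deep configuration may be expensive to reach. One also has to know which low configurations are joined to the initial state by cheap paths. Here we obtain enough of this information to compute the best cost that sweeps can attain, and to show that the true instanton is cheaper.

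**Paths and their cost.** We work on the unit sphere of $\mathbb R^N$, with $x=\sigma/\sqrt N$, energy density $h(x)=H(\sigma)/N$ and spherical gradient $\nabla_S$. A path is *admissible* if $x(0)=\tau$ and $x(\hat T)\cdot\tau=q$. Its control cost is

$$\mathcal S[x]=\frac12\int_0^{\hat T}|\dot x+\nabla_Sh(x)|^2\,dt .\tag{1}$$

The infimum $\tilde v_N(q,\hat T)$ over admissible paths is the rescaled rate function of [4]: at temperature $T\to0$, the transition has probability $e^{-N\tilde v_N/2T}$ to exponential order. With $\Delta h=h(x(\hat T))-h(\tau)$, expanding the square gives

$$\mathcal S=2\Delta h+\frac12\int_0^{\hat T}|\dot x-\nabla_Sh|^2dt=\Delta h+\frac12\int_0^{\hat T}\big(|\dot x|^2+|\nabla_Sh|^2\big)dt .\tag{2}$$

**Sweeps as query methods.** A *$k$-query method* is given $\tau$ and may use independent randomness. It adaptively chooses $k$ points of $\mathbb R^N$ and receives $\nabla h$ at each. It then outputs a path in the linear span of $\tau$, the queries and the answers. Since any point may be queried, this covers the geodesic interpolation of any discretized trajectory. We impose no continuity and no limit on computing time.

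A sweep with $n$ time steps uses $O(n)$ gradients and Hessian–vector products. If the disorder is a polynomial of degree $p$, each such product follows from $p$ gradients by interpolation along a line. Hence $o(N/n)$ sweeps form a method with $k=o(N)$, whatever the tilt, damping or restart rule. A DMFT of the discretized iteration takes $N\to\infty$ at a fixed number of sweeps, so it describes methods of this kind.

We define the *sweep cost* $\tilde v_{\rm sw}(q,\hat T)$ as the infimum of all $c$ with the following property: some sequence of methods with $k=o(N)$ outputs an admissible path of cost at most $c$, with probability not tending to zero. Below, "w.h.p." means with probability tending to one as $N\to\infty$, all other parameters being fixed.

**Escape from the $p$-spin ground state.** Let $h$ be the centred Gaussian homogeneous polynomial with $\mathbb E\,h(x)h(y)=(x\cdot y)^p/N$, and let $\tau$ be a global minimum on the sphere. Then $h(\tau)\to-E_0$, where $E_0>E_\infty=2\sqrt{(p-1)/p}$ for $p\geq3$ [11,12]. Put

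$$D=E_0-E_\infty,\qquad \Phi(q)=D\,(1-q^p).\tag{3}$$

**Theorem 1.** *Let $p\ge3$ and $0\le q<1$. All constants below are positive and depend only on $p$ and $q$.*

*(a) For every $\hat T$ we have $\tilde v_{\rm sw}(q,\hat T)\ge2\Phi(q)$, and*

$$\lim_{\hat T\to\infty}\tilde v_{\rm sw}(q,\hat T)=2(E_0-E_\infty)(1-q^p).\tag{4}$$

*If $q>0$, the error is at most $Ce^{-c\hat T}$ for $\hat T\ge2$.*

*(b) For every $\hat T$,*

$$0\le\tilde v_{\rm sw}(q,\hat T)-\frac{\arccos^2q}{2\hat T}-\Phi(q)\le C\hat T .$$

*(c) If $q>0$, there are $\gamma,\hat T_0,\hat T_1$ such that, for each fixed $\hat T\le\hat T_0$ and each fixed $\hat T\ge\hat T_1$, w.h.p.*

$$\tilde v_N(q,\hat T)\le\tilde v_{\rm sw}(q,\hat T)-\gamma .$$

The upper bounds in (a) and (b) are approached w.h.p. with a number of queries independent of $N$. The lower bounds persist, up to any error $\varepsilon>0$, for $k\le c(\varepsilon)N$.

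Equation (4) is the analogue of the limit $\delta(1-q^2)$ found in [4] for a quadratic landscape with gap $\delta$. For $q>0$ it is likewise approached exponentially fast, along time-reversed relaxation paths. By (c), neither property certifies that the computed path is optimal.

**The mechanism.** Write $m=x\cdot\tau$. Every unit vector that a method can reach with $m\ge0$ satisfies

$$h(x)-h(\tau)\ge\Phi(m)-o(1),\tag{5}$$

and this is sharp. Thus $\Phi$ is an algorithmic Franz–Parisi potential. Its value is the threshold of [7–9] for the configurations at overlap $m$ with $\tau$. We need it for query methods and around a ground state, so we prove it by the Gaussian conditioning technique of [13].

The main new ingredient is a gradient inequality. Consider the subspace generated from $\tau$ and one further vector by a bounded number of rounds of gradient evaluations. A unit vector of this subspace at depth $\eta=-h(x)-E_\infty\ge0$ satisfies

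$$|\nabla_Sh(x)|\ge\frac{p\eta}{2}\min\Big\{\sqrt{1-m^2},\ \frac{\sqrt\eta}{p}\Big\}-o(1).\tag{6}$$

The landscape has exponentially many minima below the threshold, but in this subspace the gradient can be small at a fixed depth only near $\pm\tau$. The idea comes from Huang and Sellke [14], who show by perturbing the random input that Langevin dynamics from an independent start does not find stable wells. We replace their perturbation by an explicit test vector. This works in the presence of the well at $\tau$ and gives constants independent of the number of rounds.

By (6), gradient flow from a nearly optimal reachable point at overlap $q>0$ returns to $\tau$ on a time scale depending only on $p$ and $q$. Reversing the flow gives (4). In particular, the basin of the ground state contains balls of $N$-independent radius at arbitrarily small overlap. These balls contain points that violate (5), and the reversed flow to such a point gives the long-horizon part of (c). For comparison, configurations equilibrated at fixed overlap with a reference state are predicted to return to it only above a positive overlap [3,15].

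**A rugged landscape solved at every horizon.** Now fix a unit vector $\tau$ and write $x=\cos\theta\,\tau+\sin\theta\,v$, with $v$ a unit vector in $\tau^\perp$. Let $e$ be a pure $p$-spin energy density on $\tau^\perp$, and set

$$h(x)=\frac\delta2\sin^2\theta+\big(\lambda+e(v)\big)\sin^p\theta,\qquad \delta>\max\{0,\ p(E_0-\lambda)\}.\tag{7}$$

W.h.p. this landscape has the geometry of the one in [4]: two non-marginal minima $\pm\tau$, with all other stationary points on the equator. The equator now carries exponentially many of them. With $\theta_f=\arccos q$ and $f_b(\theta)=\sin\theta\cos\theta\,(\delta+pb\sin^{p-2}\theta)$, define

$$\mathcal V(b)=\frac\delta2\sin^2\theta_f+b\sin^p\theta_f+\max_{u\ge0}\Big\{\int_0^{\theta_f}\sqrt{u+f_b(\theta)^2}\,d\theta-\frac{u\hat T}{2}\Big\}.\tag{8}$$

**Theorem 2.** *Consider the landscape (7) with $p\ge3$. For every $-1\le q<1$ and $\hat T>0$, w.h.p. $\tilde v_N=\mathcal V(\lambda+\min e)$. Moreover, with the limit taken in probability,*

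$$\lim_{N\to\infty}\tilde v_N(q,\hat T)=\mathcal V(\lambda-E_0)\;<\;\mathcal V(\lambda-E_\infty)=\tilde v_{\rm sw}(q,\hat T).\tag{9}$$

The true cost is attained on the great circle through the lowest saddle. The sweep cost is approached on great circles through threshold states. For $\lambda=E_0$ and $q\le0$, the two costs tend to $\delta$ and $\delta+2D$ as $\hat T\to\infty$. Since $\delta>0$ is arbitrary, methods with $o(N)$ queries cannot guarantee any constant approximation factor on this family.

The inequality behind Theorem 2 also applies to quadratic landscapes. It shows that the great circle of [4], optimized there within a family of planar solutions, minimizes the cost among all paths.

**Discussion.** In the regimes of Theorems 1(c) and 2, a causal DMFT of the iteration describes paths whose cost exceeds the rate function. It then underestimates the transition probability by a factor exponentially small in $N/T$. No change of update rule repairs this within $o(N)$ gradient evaluations.

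Theorem 1 also constrains the true instantons. Applying (2) on $[0,t]$ gives $\mathcal S\ge2\max_t[h(x(t))-h(\tau)]$. So for every $\varepsilon>0$ and large fixed $\hat T$, optimal paths from the ground state to $q=0$ stay below $-E_\infty+\varepsilon$ w.h.p. The conditional DMFT paths of [2,3] rise well above the threshold, although they concern equilibrium states at positive temperature.

We have not proved a gap in the pure model at intermediate horizons, or for $q\le0$. It remains open whether the true long-horizon cost of complete decorrelation is below $2D$.

---

## End Matter: What a query method can see

Here and in Secs. A and B of the Supplemental Material, $h$ is the pure model with $p\ge3$. Write $x^r$ for $x^{\otimes r}$. Then $h(x)=\langle W,x^p\rangle$, where $W$ is Gaussian on the symmetric tensors $\mathrm{Sym}^p(\mathbb R^N)$ with covariance $N^{-1}\mathrm{Id}$. Define the vector $W[u]$ by $W[u]\cdot y=\langle W,u\otimes y\rangle$. Then $\nabla h(x)=pW[x^{p-1}]$ and $\nabla_Sh=\nabla h-p\,h\,x$. We also set

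$$w(s)=\sqrt{p(p-1)}\;s^{p/2-1},\qquad\text{so that}\qquad\int_{m^2}^1w=E_\infty(1-|m|^p).$$

**Known inputs.** Besides the Kac–Rice formula and standard Gaussian and GOE estimates, we use three facts.

(F1) [11,12] The minimum of $h$ on the sphere tends to $-E_0$ in probability. The expected number of critical points with $h\le a$ is $e^{N\Theta(a)+o(N)}$, where $\Theta$ is continuous and $\Theta(-E_0)=0$.

(F2) [16] Let $\xi$ be a nonzero polynomial with nonnegative coefficients and $\xi(0)=\xi'(0)=0$. The minimum on the unit sphere of a centred Gaussian field with covariance $\xi(x\cdot y)/N$ tends to $-G(\xi)$, in mean and in probability. Here $G(\xi)=\min_M\frac12\int_0^1(\xi''M+1/M)$ over positive, continuous, concave, nonincreasing functions $M$, and the minimum is attained.

(F3) [17] If a homogeneous polynomial of degree $p$ is bounded by $\varepsilon$ on a Euclidean unit ball, its $j$-th derivative has operator norm at most $p^j\varepsilon$ there.

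By (F1) applied to $\pm h$, and (F3), w.h.p. the first three derivatives of $h$ on the unit ball are bounded by a constant $C_p$. We use this without further comment.

**Conditioning on the minimum.** Let $\mathbb P_{\tau,E}$ be the law of $h$ given $\nabla h(\tau)=-pE\tau$. Equivalently, $\tau$ is a critical point with energy $-E$.

**Lemma 1.** *Let $B_\tau$ be events depending on $h$, $\tau$ and independent randomness. Suppose $\mathbb P_{\tau,E}(B_\tau)\le e^{-cN}$ for all $\tau$, all $|E-E_0|\le D/4$ and all large $N$. Then w.h.p. $B_\tau$ fails at every ground state $\tau$.*

*Proof.* Under $\mathbb P_{\tau,E}$, the spherical Hessian $\mathcal H$ at $\tau$ is $pE$ plus a GOE matrix with spectral edges $\pm pE_\infty$. Hence

$$\mathcal H\succeq pD/2\tag{10}$$

except with exponentially small probability.

Let $Y=\operatorname{tr}\log\max(|\mathcal H|,pD/2)$. Always $|\det\mathcal H|\le e^Y$, with equality on (10). Also, $Y$ is a Lipschitz function of standard Gaussians, with constant independent of $N$. Gaussian concentration gives $\mathbb E(\det\mathcal H)^2\le Ce^{2\mathbb EY}\le C'(\mathbb E|\det\mathcal H|)^2$. By Cauchy–Schwarz,

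$$\mathbb E\big[|\det\mathcal H|\,\mathbf 1_{B_\tau}\big]\le Ce^{-cN/2}\,\mathbb E|\det\mathcal H| .$$

Insert this in the Kac–Rice formula. The expected number of critical points with $|h(\tau)+E_0|\le a$ at which $B_\tau$ holds is then at most $\exp\{N[\Theta(-E_0+a)-c/2+o(1)]\}$. By (F1) this tends to zero for small $a>0$, and w.h.p. the ground states lie in this window. ∎

Statements proved below with exponentially small failure probability under $\mathbb P_{\tau,E}$ therefore hold w.h.p. at the ground state, with $E=-h(\tau)\to E_0$. This includes (10).

**Explorations.** Start with $V_0=\mathbb R\tau$ and $u_0=\tau^{p-1}$. Step $j$ of an *exploration* makes the following choices, based on earlier observations.

1. Choose a subspace $V_j^-\supset V_{j-1}$ of dimension at most one larger.
2. Choose a unit tensor $u_j\in\mathrm{Sym}^{p-1}(V_j^-)$ orthogonal to $u_0,\dots,u_{j-1}$, and observe $W[u_j]$.
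3. Let $g_j$ be the component of $\sqrt p\,W[u_j]$ orthogonal to $V_j^-$. Put $n_j=-g_j/|g_j|$ and $V_j=V_j^-\oplus\mathbb Rn_j$.

Every $k$-query method is simulated by an exploration with $k$ steps. For a query $y$, add $y$ to the subspace and obtain $u_j$ from $y^{p-1}$ by Gram–Schmidt. If this gives zero, the answer is already known, and we query any point outside $V_{j-1}$ instead. All queries and answers lie in $V_k$, and hence so does the output path.

Let $A$ be the partial isometry that sends $u_j$ to $n_j$ for $1\le j\le k$ and vanishes on their orthogonal complement. Put

$$F(x)=\sqrt p\,\langle x,Ax^{p-1}\rangle .$$

**Lemma 2.** *For every $\varepsilon>0$ there is $c=c(p,\varepsilon)>0$ such that the following holds for large $N$, uniformly in $\tau$, $E$ and explorations with $k\le cN$ steps. With $\mathbb P_{\tau,E}$-probability at least $1-e^{-cN}$, all $x\in V_k$ satisfy*

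$$h(x)=-E\,(x\cdot\tau)^p-F(x)+R(x),\qquad|R(x)|\le\varepsilon|x|^p.\tag{11}$$

*Proof.* Set $V_{k+1}^-=V_k$, and define

$$\mathcal T_j=\mathrm{Sym}^p(V_j^-),\qquad\mathcal L_0=\{\mathrm{Sym}(u_0\otimes y):y\in\mathbb R^N\},\qquad\mathcal L_j=\{\mathrm{Sym}(u_j\otimes y):y\perp V_j^-\}.$$

The conditioning fixes the projection of $W$ on $\mathcal L_0$ to be $-E\tau^p$ and leaves the law of the rest unchanged. Reveal the projections of $W$ on $\mathcal T_1,\mathcal L_1,\dots,\mathcal T_k,\mathcal L_k,\mathcal T_{k+1}$, in this order. The projections on $\mathcal T_j$ and $\mathcal L_j$ determine $W[u_j]$, so each subspace is determined by what was revealed before it. Given the past, $W$ thus remains centred Gaussian with covariance $N^{-1}\mathrm{Id}$ on the complement of the revealed space.

If $u,u'\in\mathrm{Sym}^{p-1}(V)$ and $y\perp V$, then $\mathrm{Sym}(u\otimes y)\perp\mathrm{Sym}^p(V)$, and for every $y'$,

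$$\langle\mathrm{Sym}(u\otimes y),\mathrm{Sym}(u'\otimes y')\rangle=\tfrac1p\langle u,u'\rangle\,y\cdot y' .$$

It follows that $\mathcal L_j$ is orthogonal to everything revealed before it. So $g_j$ is conditionally Gaussian on $(V_j^-)^\perp$ with covariance $N^{-1}\mathrm{Id}$, and the projection of $W$ on $\mathcal L_j$ is $\sqrt p\,\mathrm{Sym}(u_j\otimes g_j)$.

Let $\mathcal M_j$ be the orthogonal increment of the revealed space when $\mathcal T_j$ is added, and let $\Pi_j$ project on it. For $i<j$, split $y$ into components in $V_j^-$ and orthogonal to it. This writes $\mathcal L_i$ as the sum of a subspace of $\mathcal T_j$ and a subspace orthogonal to $\mathcal T_j$. Hence $\mathcal M_j\subset\mathcal T_j$.

For $x\in V_k$ the tensor $x^p$ lies in the revealed space, so

$$h(x)=-E(x\cdot\tau)^p+\sqrt p\sum_{j=1}^k\langle u_j,x^{p-1}\rangle\,g_j\cdot x+R_0(x),\qquad R_0(x)=\sum_{j=1}^{k+1}\langle W,\Pi_jx^p\rangle .$$

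By Bessel's inequality, the middle sum differs from $-F(x)$ by at most $\sqrt p\,\max_j\big||g_j|-1\big|\,|x|^p$. For small $c$, chi-squared tail bounds make this at most $\frac\varepsilon2|x|^p$, except with exponentially small probability.

To bound $R_0$, list the vectors $\tau,f_1,n_1,\dots,f_k,n_k$, where $f_j$ is a unit vector spanning $V_j^-\ominus V_{j-1}$, or zero. For a fixed unit $a\in\mathbb R^{2k+1}$, let $x_a$ be their combination with coefficients $a$. Since $\mathcal M_j\subset\mathcal T_j$, the tensor $\Pi_jx_a^p$ depends only on the projection of $x_a$ on $V_j^-$. That projection is known before $\mathcal T_j$ is revealed.

Thus $R_0(x_a)$ is a martingale with conditionally Gaussian increments. Their variances sum to $N^{-1}\sum_j|\Pi_jx_a^p|^2\le N^{-1}$, so

$$\mathbb P\big(|R_0(x_a)|>\varepsilon/4\big)\le2e^{-N\varepsilon^2/32}.$$

The map $a\mapsto R_0(x_a)$ is a homogeneous polynomial of degree $p$. By (F3), the supremum of its absolute value on the sphere is at most twice the maximum on a $1/(2p)$-net. There is such a net with at most $(1+4p)^{2k+1}$ points, and a union bound completes the proof. ∎

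**Lemma 3.** *Every unit $x\in V_k$ satisfies $|F(x)|\le E_\infty(1-|m|^p)$, where $m=x\cdot\tau$.*

*Proof.* Let $s_0=m^2$, and let $s_j$ be the squared norm of the projection of $x$ on $V_j^-$, so that $s_{k+1}=1$. Put $a_j=n_j\cdot x$ and $b_j=\sqrt p\,\langle u_j,x^{p-1}\rangle$. Then $F(x)=\sum_ja_jb_j$ and $a_j^2\le s_{j+1}-s_j$. Bessel's inequality for $u_0,\dots,u_j$ gives

$$\sum_{i=1}^jb_i^2\le p\,(s_j^{p-1}-s_0^{p-1})=\int_{s_0}^{s_j}w^2 .\tag{12}$$

Indices with $s_j=0$ have $b_j=0$ and can be dropped. For the others, $2|a_jb_j|\le w(s_j)a_j^2+b_j^2/w(s_j)$. Since $w$ increases, $\sum_jw(s_j)a_j^2\le\int_{m^2}^1w$. Since $1/w(s_j)$ is nonincreasing in $j$, summation by parts and (12) give

$$\sum_j\frac{b_j^2}{w(s_j)}\le\sum_j\frac1{w(s_j)}\int_{s_{j-1}}^{s_j}w^2\le\int_{m^2}^1w .$$

Hence $|F(x)|\le\int_{m^2}^1w$. ∎

Lemmas 1–3 prove (5), simultaneously for all points of the output path.

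---

# Supplemental Material

## A. Reachable points and their gradients

### 1. An explicit exploration

Fix a unit vector $z\perp\tau$, depending only on $\tau$. Put $K_{-1}=\mathbb R\tau$, and let $K_0$ have the basis $\{\tau,z\}$. In round $l\ge0$, take as $u_j$, one after another, all normalized symmetric monomials of order $p-1$ in the basis of $K_l$ that have not yet been used. The monomial $u_0=\tau^{p-1}$ counts as used. Adjoin the resulting $n_j$ to obtain an orthonormal basis of $K_{l+1}$.

This is an exploration, with two properties:

- $A$ maps $\mathrm{Sym}^{p-1}(K_l)\ominus\mathrm{Sym}^{p-1}(K_{l-1})$ isometrically onto $K_{l+1}\ominus K_l$;
- $\nabla h(K_l)\subset K_{l+1}$.

The dimension of $K_L$ depends only on $p$ and $L$. Since the powers $x^{p-1}$ span the symmetric tensors, a method can compute $K_L$ and $A$ with a number of queries independent of $N$.

### 2. Points that attain the energy bound

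The following construction is a version of the orthogonal-increment algorithms of [7,8]. Fix $0\le q<1$ and $L\ge1$. Put $\zeta=(1-q^2)/(L+1)$ and $s_l=q^2+(l+1)\zeta$. Starting from $X_{-1}=q\tau$ and $X_0=q\tau+\sqrt\zeta\,z$, define

$$\phi_l=X_l^{p-1}-X_{l-1}^{p-1},\qquad X_{l+1}=X_l+\sqrt\zeta\,\frac{A\phi_l}{|\phi_l|}.$$

**Lemma 4.** *For $0\le l\le L$ we have $X_l\in K_l$, $X_l\cdot\tau=q$, $|X_l|^2=s_l$ and $F(X_l)\ge\int_{q^2}^{s_l}w-p/L$.*

*Proof.* By induction, $X_l-X_{l-1}\in K_l\ominus K_{l-1}$ and $\phi_l\in\mathrm{Sym}^{p-1}(K_l)\ominus\mathrm{Sym}^{p-1}(K_{l-1})$. This gives the first three claims, and also $p|\phi_l|^2=\int_{s_{l-1}}^{s_l}w^2$. By orthogonality and Cauchy–Schwarz,

$$F(X_l)=\sum_{i=0}^{l-1}\Big(\zeta\int_{s_{i-1}}^{s_i}w^2\Big)^{1/2}\ge\int_{q^2}^{s_{l-1}}w .$$

The missing interval has length $\zeta\le1/L$, and $w\le p$. ∎

In particular $X_L$ is a unit vector at overlap $q$. For every $\varepsilon>0$, w.h.p.

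$$h(X_L)-h(\tau)\le\Phi(q)+p/L+\varepsilon.\tag{13}$$

### 3. The gradient inequality

**Lemma 5.** *Suppose (11) holds on $K_L$. Every unit $x\in K_L$ with $\eta=-h(x)-E_\infty\ge0$ satisfies*

$$|\nabla_Sh(x)|\ge\frac{p\eta}2\min\Big\{\sqrt{1-m^2},\ \frac{\sqrt\eta}p\Big\}-p\varepsilon .$$

*Proof.* Assign degree $0$ to $\tau$ and degree $1$ to $z$. Give each monomial $u_j$ the sum of the degrees of its factors, and give $n_j$ the degree of $u_j$. Because $\tau^{p-1}$ creates no basis vector, every basis vector other than $\tau$ has positive degree.

For $\rho\in[0,1]$, let $\mathsf a$ be the diagonal operator with $\mathsf a\tau=0$ and eigenvalue $1-\rho^d$ on basis vectors of degree $d\ge1$. Our test vector is $y=\mathsf ax$. As $\rho$ varies, $\omega=x\cdot y$ takes every value in $[0,1-m^2]$. Choose $\rho$ so that

$$\omega=\min\{1-m^2,\ \eta/p^2\}.$$

We may assume $\omega>0$. Note that $y\perp\tau$ and $|y|^2\le\omega$.

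On tensors of order $p-1$, let $\mathsf a_i$ act as $\mathsf a$ on the $i$-th factor, and put

$$\mathsf S=\sum_i\mathsf a_i,\qquad\mathsf M=1-\prod_i(1-\mathsf a_i),\qquad\mathsf Q=\sum_{i<j}\mathsf a_i\mathsf a_j .$$

Since $A$ preserves degree, $\mathsf aA=A\mathsf M$. The $\mathsf a_i$ commute and have spectrum in $[0,1]$, so $\mathsf M\le\mathsf S\le(p-1)\mathsf M$ and $\mathsf S-\mathsf M\le\mathsf Q$. Off the common kernel of $\mathsf S$ and $\mathsf M$ this gives

$$\mathsf S^2\mathsf M^{-1}=\mathsf S+\mathsf S\mathsf M^{-1}(\mathsf S-\mathsf M)\le\mathsf S+(p-1)\mathsf Q .$$

Let $\psi=x^{p-1}$. Then $\langle\psi,\mathsf S\psi\rangle=(p-1)\omega$ and $\langle\psi,\mathsf Q\psi\rangle=\binom{p-1}2\omega^2$. The derivative of $x^{p-1}$ in the direction $y$ is $\mathsf S\psi$, so

$$y\cdot\nabla F(x)=\sqrt p\,\langle\mathsf ax,A\psi\rangle+\sqrt p\,\langle x,A\mathsf S\psi\rangle .$$

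Using $\|A\|\le1$, $\mathsf a^{1/2}A=A\mathsf M^{1/2}$ and $|\mathsf a^{1/2}x|=\sqrt\omega$, we get

$$\langle\mathsf ax,A\psi\rangle\le\sqrt\omega\,|\mathsf M^{1/2}\psi|\le\sqrt{p-1}\;\omega,$$

$$\langle x,A\mathsf S\psi\rangle\le\sqrt\omega\,|\mathsf M^{-1/2}\mathsf S\psi|\le\sqrt{p-1}\;\omega\,\Big(1+\tbinom{p-1}2\omega\Big)^{1/2}.$$

Since $2\sqrt{p(p-1)}=pE_\infty$, it follows that $y\cdot\nabla F(x)\le pE_\infty\omega+p^3\omega^2/4$.

By (F3), $|y\cdot\nabla R(x)|\le p\varepsilon\sqrt\omega$. The term $-E(x\cdot\tau)^p$ in (11) has zero derivative along $y$. Therefore

$$y\cdot\nabla_Sh(x)=y\cdot\nabla h(x)+p(E_\infty+\eta)\omega\ge p\eta\omega-\frac{p^3\omega^2}4-p\varepsilon\sqrt\omega\ge\frac{p\eta\omega}2-p\varepsilon\sqrt\omega .$$

The left side is at most $\sqrt\omega\,|\nabla_Sh(x)|$. ∎

## B. Escape costs in the pure model

### 1. Relaxation to the ground state

Let $\varphi_t$ be the gradient flow of $h$ on the sphere.

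**Proposition 6.** *Let $0<q<1$. There are positive $L_0,r_0,C,c$, depending only on $p$ and $q$, with the following property. For each fixed $L\ge L_0$, w.h.p. every unit $x$ with $|x-X_L|\le r_0$ satisfies $|\varphi_t(x)-\tau|\le Ce^{-ct}$ for all $t\ge0$.*

*Proof.* Let $\theta$ be the angle from $\tau$. By (10) and the bound on third derivatives, there is $r=r(p)\in(0,\frac12)$ such that $\partial_\theta h\ge pD\theta/4$ for $\theta\le2r$. Along the flow $\dot\theta=-\partial_\theta h$, so a trajectory that enters this cap converges to $\tau$ at rate $pD/4$.

Put

$$\eta_0=\frac{Dq^p}2,\qquad g=\frac{p\eta_0}8\min\Big\{\sin\frac r2,\ \frac{\sqrt{\eta_0/2}}p\Big\},\qquad t_0=\frac{D+1}{g^2}.$$

These numbers do not depend on $L$. For $L\ge L_0$, (13) gives $h(X_L)\le-E_\infty-\eta_0$ w.h.p. The same bound holds along the trajectory $\varphi_t(X_L)$.

Fix $\varepsilon>0$, small in terms of $p$ and $q$. Run the Euler scheme

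$$x\mapsto\frac{x-s\nabla_Sh(x)}{|x-s\nabla_Sh(x)|}$$

from $X_L$. For a sufficiently small step $s$, independent of $N$, each $\varphi_t(X_L)$ with $t\le t_0$ is within $\varepsilon$ of an iterate. The iterates lie in $K_{L'}$, where $L'=L+\lceil t_0/s\rceil$. W.h.p. (11) holds on $K_{L'}$.

If the trajectory met the equator by time $t_0$, Lemma 3 at a nearby iterate would give $h\ge-E_\infty-O(\varepsilon)$ there. This contradicts $h\le-E_\infty-\eta_0$, so the trajectory stays in the hemisphere of $\tau$.

Suppose it had $\theta\ge r$ throughout $[0,t_0]$. The nearby iterates would have depth at least $\eta_0/2$ and angle at least $r/2$ from $\pm\tau$. Lemma 5 would then give $|\nabla_Sh|\ge2g-O(\varepsilon)\ge g$ along the trajectory. Its energy would fall by at least $g^2t_0=D+1$ and end below the ground state, which is impossible.

So $\varphi_t(X_L)$ has $\theta<r$ at some time $t\le t_0$. By Grönwall's inequality there is $r_0=r_0(p,q)$ such that every trajectory started within $r_0$ of $X_L$ has $\theta\le2r$ at that time. ∎

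For $x$ as in Proposition 6 and $\hat T\ge2$, join $\tau$ to $\varphi_{\hat T-1}(x)$ by a geodesic in unit time, then run the flow backwards to $x$. In the first identity of (2), the integrand vanishes on the second piece. On the first piece it is exponentially small, because $\nabla_Sh(\tau)=0$. This path therefore has

$$\mathcal S\le2\,[h(x)-h(\tau)]+Ce^{-c\hat T}.\tag{14}$$

### 2. Deeper endpoints nearby

**Lemma 7.** *Let $0<q<1$, let $n\ge2$ be an integer, and put $\beta=(1-q^2)/n$. There is $\gamma_\beta>0$ such that, for all large fixed $L$ with $n$ dividing $L+1$, w.h.p. some unit $x$ satisfies*

$$x\cdot\tau=q,\qquad|x-X_L|=\sqrt{2\beta},\qquad h(x)-h(\tau)\le\Phi(q)-\gamma_\beta .$$

*Proof.* Work under $\mathbb P_{\tau,E}$. Choose $l<L$ with $s_l=1-\beta$. Consider the points $x=X_l+\sqrt\beta\,v$, where $v\perp K_L$ is a unit vector. They have the required norm, overlap and distance from $X_L$.

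Expand $h(x)-h(X_l)$ in powers of $v$. The linear term vanishes because $\nabla h(X_l)\in K_L$. The other terms pair $W$ with tensors that have at least two factors in $K_L^\perp$. These are orthogonal to everything revealed in the proof of Lemma 2. Given the exploration, $h(x)-h(X_l)$ is therefore a centred Gaussian field with covariance $\xi(v\cdot v')/N$, where

$$\xi(t)=\sum_{i=2}^p\binom pi(1-\beta)^{p-i}(\beta t)^i,\qquad\sqrt{\xi''(t)}=\beta\,w(1-\beta+\beta t).$$

In (F2) we have $\frac12(\xi''M+1/M)\ge\sqrt{\xi''}$, with equality only where $M=(\xi'')^{-1/2}$. For $p\ge3$ this function is strictly convex, whereas the minimizing $M$ is concave. Hence

$$2\gamma_\beta:=G(\xi)-\int_{1-\beta}^1w>0,$$

and this number does not depend on $L$.

The space $K_L^\perp$ has dimension $N-O(1)$. By (F2) and Gaussian concentration, the minimum of the field is at most $-G(\xi)+\varepsilon$, except with exponentially small probability. At the minimizer, Lemmas 2 and 4 give

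$$h(x)\le-Eq^p-E_\infty(1-q^p)-2\gamma_\beta+p/L+2\varepsilon .$$

Take $L$ large and $\varepsilon$ small, and apply Lemma 1. ∎

### 3. Proof of Theorem 1

*Lower bounds.* By (5), w.h.p. any admissible output has $\Delta h\ge\Phi(q)-\varepsilon$. The first identity in (2) gives the lower bound in (a). The second gives the lower bound in (b), since $\int|\dot x|^2\ge\arccos^2(q)/\hat T$.

*Upper bound in (b).* Output the constant-speed geodesic from $\tau$ to $X_L$. Use (2), (13) and the bound on $|\nabla_Sh|$, then let $L\to\infty$ and $\varepsilon\to0$.

*Upper bound in (a).* For $q>0$, take the path in (14) with $x=X_L$, and replace the flow by the geodesic interpolation of its Euler scheme. This uses a number of queries independent of $N$. As the step tends to zero, the change in cost tends to zero uniformly in $N$. The constants in (14) do not depend on $L$, so (13) gives $\tilde v_{\rm sw}\le2\Phi(q)+Ce^{-c\hat T}$.

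For $q=0$, reach a small overlap $q_1>0$ in this way in time $\hat T-q_1$. Then follow the meridian to the equator in time $q_1$, at cost $O(q_1)$. Let $\hat T\to\infty$ and then $q_1\to0$.

*Part (c).* Choose $n$ so that $\sqrt{2\beta}\le r_0$, take $L$ large, and let $x$ be given by Lemma 7. By (14) and part (a), w.h.p.

$$\tilde v_N\le\tilde v_{\rm sw}-2\gamma_\beta+Ce^{-c\hat T}\qquad(\hat T\ge2).$$

The geodesic from $\tau$ to $x$ and part (b) give, w.h.p.,

$$\tilde v_N\le\tilde v_{\rm sw}-\gamma_\beta+C\hat T .$$

The claim follows with $\gamma=\gamma_\beta/2$. ∎

## C. Exact solution of the two-well landscape

### 1. Reduction to one angle

Call $b$ *allowed* if $\delta+pb>0$. Then $\delta+pb\sin^{p-2}\theta>0$ on $[0,\pi]$. Hence $|f_b(\theta)|$ is strictly increasing in allowed $b$ for almost every $\theta$. By (8), $\mathcal V$ is continuous and strictly increasing on the allowed values.

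The expression in braces in (8) is concave in $u$. Its maximizer is the unique $u>0$ with

$$\int_0^{\theta_f}\frac{d\theta}{\sqrt{u+f_b^2}}=\hat T .\tag{15}$$

This root exists because $f_b(\theta)\sim\delta\theta$ near zero, so the integral decreases from $\infty$ to $0$.

*Lower bound.* Let $b$ be allowed, and suppose an admissible path has $\lambda+e(v(t))\ge b$ whenever $x(t)\ne\pm\tau$. Then $|\nabla_Sh|\ge|\partial_\theta h|\ge|f_b(\theta)|$ along it. For every $u\ge0$,

$$\tfrac12\big(|\dot x|^2+|\nabla_Sh|^2\big)\ge\tfrac12\big(\dot\theta^2+f_b^2\big)\ge|\dot\theta|\sqrt{u+f_b^2}-\tfrac u2 .$$

Also $\Delta h\ge\frac\delta2\sin^2\theta_f+b\sin^p\theta_f$. The second identity in (2) gives

$$\mathcal S\ge\mathcal V(b).\tag{16}$$

*Upper bound.* Fix $v$ such that $b=\lambda+e(v)$ is allowed. Move along its meridian with $\dot\theta=\sqrt{u+f_b^2}$, where $u$ solves (15). The path is admissible, and the transverse gradient along it has norm $\sin^{p-1}\theta\,|\nabla_Se(v)|$. Hence

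$$\mathcal S\le\mathcal V(\lambda+e(v))+\tfrac12\hat T\,|\nabla_Se(v)|^2.\tag{17}$$

### 2. Proof of Theorem 2

By (F1) and (7), $b=\lambda+\min e$ is allowed w.h.p. The bound (16) then applies to every admissible path, and (17) matches it at a minimizer of $e$. So $\tilde v_N=\mathcal V(\lambda+\min e)\to\mathcal V(\lambda-E_0)$.

Off the sphere we extend (7) as $\frac\delta2|y^\perp|^2+\lambda|y^\perp|^p+e(y^\perp)$, where $y^\perp$ is the projection of $y$ on $\tau^\perp$. A query of $\nabla h$ is then equivalent to a query of $\nabla e$. Lemmas 2–4 apply to the unconditioned field $e$ with the same proofs: take $V_0=K_{-1}=\{0\}$, omit $u_0$ and $\mathcal L_0$, and set the overlaps in those lemmas to zero.

For a method with $k=o(N)$, Lemmas 2 and 3 show that w.h.p. $e(v(t))\ge-E_\infty-\varepsilon$ along the entire output path. By (16) and continuity, $\tilde v_{\rm sw}\ge\mathcal V(\lambda-E_\infty)$.

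Conversely, Lemmas 2–4 give a computable $v\in K_L$ with $|e(v)+E_\infty|\le p/L+\varepsilon$. An Euler step of small fixed size lowers $e$ by at least $c|\nabla_Se(v)|^2$. It stays in $K_{L+1}$, where $e\ge-E_\infty-\varepsilon$ on unit vectors. Hence $|\nabla_Se(v)|^2\le C(1/L+\varepsilon)$. Letting $L\to\infty$ and $\varepsilon\to0$ in (17) gives $\tilde v_{\rm sw}\le\mathcal V(\lambda-E_\infty)$. The strict inequality in (9) follows from $E_0>E_\infty$. ∎

Finally, the root of (15) tends to zero as $\hat T\to\infty$. The maximum in (8) lies between $\int_0^{\theta_f}|f_b|$ and $\int_0^{\theta_f}\sqrt{u+f_b^2}$, so it tends to the former. For $q\le0$ this gives

$$\mathcal V(b)\longrightarrow\int_0^{\theta_f}\big(f_b+|f_b|\big)\,d\theta=2\int_0^{\pi/2}f_b\,d\theta=\delta+2b .$$

At $\lambda=E_0$, the two costs in (9) therefore tend to $\delta$ and $\delta+2D$.
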